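# ON THE LOSS FUNCTIONS FOR WHICH TRUNCATED SCORES ARE LOCALLY ASYMPTOTICALLY MINIMAX

Claude

*Autonomous unpublished manuscript*

A real parameter of a smooth model is estimated over shrinking contamination and total variation neighborhoods. The risk is the larger of the expected losses from overshoot and from undershoot, for a nondecreasing loss of growth $e^{o(x^2)}$. Rieder (1981) treated the unit step. Assuming that the score takes arbitrarily small nonzero values, we find all such losses for which asymptotically linear estimators attain a nontrivial local asymptotic minimax bound for arbitrary estimators. A loss that has this property at uncountably many radii is a multiple of a step, a normal distribution function or an exponential. If only the expected sample size is restricted, the bound remains valid for exponentials. For the other two families, Rieder's included, two-stage sampling beats it.

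*AMS subject classifications.* Primary 62G35; secondary 62C20, 62L12.

*Key words and phrases.* Local asymptotic minimax bound, shrinking neighborhoods, overshoot and undershoot, exponential loss, sequential estimation.

## 1. Introduction

Rieder (1981), continuing Huber (1968) and Rieder (1980), proved three theorems on estimation over contamination and total variation neighborhoods of radius $O(N^{-1/2})$. A local asymptotic minimax bound holds for all estimators. The estimators that attain it are admissible. They are also asymptotically linear, with a truncated score as influence curve. His risk is the larger of the probabilities of overshooting and of undershooting by a given margin. He thought it very unlikely that his method, which rests on testing, could handle more general losses.

We determine how far these theorems extend when the two probabilities are replaced by expectations of a nondecreasing loss $\ell$ of growth $e^{o(x^2)}$. The model and the radius define a curve of pairs $(\tau,\lambda)$, one for each truncation of the score. All three theorems hold if, at some point of this curve, the measure $e^{-\lambda x}d\ell(x)$ is symmetric about $\tau$ (Theorem 4.1).

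Now suppose that the score takes arbitrarily small nonzero values. Then the symmetry is also necessary. Without it, some nonlinear estimator does strictly better than the infimum over asymptotically linear ones, provided the minimax risk is below that of a random guess (Theorem 4.2). The losses that work at uncountably many radii are the multiples of
$$1[x>t],\qquad \Phi((x-t)/\sigma),\qquad e^{\lambda x}\qquad(t,\sigma,\lambda>0)$$
(Theorem 4.3).

Optional stopping separates these three families. Sequential sampling cannot improve the minimax estimation of an uncontaminated normal mean; see Stein and Wald (1947) and Wolfowitz (1950). The robust bound for exponential loss shares this property (Theorem 4.4). Under the same condition on the score, the bounds for the other two families, and so Rieder's own, can be beaten with the same expected sample size (Theorem 4.5).

General losses have been studied within the class of asymptotically linear estimators by Rieder (1994) and Ruckdeschel and Rieder (2004). In convex Gaussian models, Donoho (1994) showed that affine estimators are minimax up to small factors. Low (1995) and Armstrong and Kolesár (2018) obtained exact optimality there for the bias–variance tradeoff and for one-sided confidence bounds.

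Juditsky and Nemirovski (2009, Section 3) proved a saddle point identity between exponential moments of affine statistics and Hellinger affinities, as a tool for nearly optimal confidence intervals. Our fixed sample bound for $e^{\lambda x}$ is a local version of a consequence of that identity. The idea of improving a linear estimator by a small nonlinear term goes back to Sacks and Strawderman (1982). It is classical that sequential tests of two simple hypotheses can lower the maximum expected sample size; see Lai (1973). The characterization of the losses and the two sequential theorems appear to be new. Symmetric two-sided losses are not treated here.

## 2. The model

Let $\{P_\zeta\}$ be a family of probability measures indexed by an open subset of the line. Fix a parameter value $\theta$, and write $P=P_\theta$ and $E$ for expectation under $P$. Assume that $P_\zeta\ll P$ for $\zeta$ near $\theta$, and that
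$$\frac{(dP_\zeta/dP)^{1/2}-1}{\zeta-\theta}\to\tfrac12\Lambda\quad\text{in }L^2(P)\text{ as }\zeta\to\theta,\qquad \mathcal I=E\Lambda^2>0. \tag{2.1}$$
Where stated, we also assume that
$$P[0<|\Lambda|<c]>0\quad\text{for all }c>0. \tag{2.2}$$
This holds, for example, for normal and logistic location.

Let $\epsilon,\delta\ge0$, and suppose that the *radius* $\rho=\epsilon/2+\delta$ is positive. The neighborhoods are those of Rieder (1981):
$$\mathscr P_{N,\zeta}=\{Q: Q(A)\ge(1-\epsilon N^{-1/2})P_\zeta(A)-\delta N^{-1/2}\text{ for all events }A\}.$$
A *local sequence* is a sequence $\theta_N=\theta+N^{-1/2}h_N$ with $h_N$ bounded. Let $H(\theta_N)$ be the set of sequences of laws $W_N=\otimes_{i\ge1}Q_{N,i}$ of $x_1,x_2,\dots$ with all $Q_{N,i}\in\mathscr P_{N,\theta_N}$.

An estimator $T$ is a sequence of real statistics $T_N(x_1,\dots,x_N)$. The theory is local, so $T$ may depend on $\theta$. We write $U_N=N^{1/2}(T_N-\theta)$.

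A *loss* is a function $\ell(x)=\mu(-\infty,x)<\infty$, where $\mu$ is a nonzero Borel measure and $\ell(x)=O(e^{ax^2})$ for every $a>0$. With the usual truncation of unbounded losses, put
$$r(T;\theta_N)=\sup_{M<\infty}\ \sup_{H(\theta_N)}\ \limsup_N\ \max_\pm\int M\wedge\ell(\pm(U_N-h_N))\,dW_N,$$
$$R(T)=\sup_{\theta_N}r(T;\theta_N),\qquad R^*=\inf_TR(T).$$
An estimator is *minimax* if $R(T)=R^*$. It is *admissible* if no estimator has risk $r$ at most as large at every local sequence and smaller at one.

An estimator is *asymptotically linear* if
$$U_N=N^{-1/2}\textstyle\sum_{i\le N}\psi(x_i)+\alpha+o_P(1) \tag{2.3}$$
for a constant $\alpha$ and some $\psi\in L^2(P)$ with $E\psi=0$. Let $R_{\rm lin}$ be the infimum of $R(T)$ over these estimators. We call $\ell$ *exact* if
$$R^*=R_{\rm lin}<\ell(\infty)/2. \tag{2.4}$$
The number $\ell(\infty)/2$ is the risk of choosing between $+\infty$ and $-\infty$ by a fair coin. The inequality in (2.4) is automatic for unbounded $\ell$.

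For $\tau>\tau_0=\rho/E\Lambda^+$ define $d'<0<d''$ by
$$E(d'-\Lambda)^+=\rho/\tau=E(\Lambda-d'')^+,$$
and put
$$\Lambda_\tau=d'\vee\Lambda\wedge d'',\qquad \psi_\tau=\Lambda_\tau/E\Lambda\Lambda_\tau,\qquad \lambda(\tau)=\tau E\Lambda\Lambda_\tau .$$
The number $E\Lambda\Lambda_\tau$ increases continuously and strictly with $\tau/\rho$, from $0$ to $\mathcal I$. Hence $\lambda(\cdot)$ is an increasing bijection of $(\tau_0,\infty)$ onto $(0,\infty)$, and the curves
$$\Gamma_\rho=\{(\tau,\lambda(\tau)):\tau>\tau_0\}$$
are disjoint for different $\rho$. The loss will enter through the set
$$\Sigma(\ell)=\{(\tau,\lambda)\in\mathbb R^2: e^{-\lambda x}\mu(dx)\text{ is symmetric about }\tau\}.$$

## 3. Technicalities

The first lemma provides the laws used in all the lower bounds.

**LEMMA 3.1.** *Let $a,c\in L^2(P)$ be probability densities with respect to $P$, and let $\theta_N$ be a local sequence. Put $g=(\epsilon+\delta)a-\delta c-\epsilon$ and $f_N=h_N\Lambda+g$. For large $N$ there are $Q_N\in\mathscr P_{N,\theta_N}$, with $P$-densities $q_N$, such that for every $C<\infty$*
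$$\max_{n\le CN}\Big|\sum_{i\le n}\log q_N(x_i)-N^{-1/2}\sum_{i\le n}f_N(x_i)+\frac n{2N}Ef_N^2\Big|=o_P(1). \tag{3.1}$$

**PROOF.** Put $p_N=(1-\epsilon N^{-1/2})\,dP_{\theta_N}/dP$, $c_N=\delta c\wedge N^{1/2}p_N$, and
$$q_N=p_N+N^{-1/2}\{(\epsilon+Ec_N)a-c_N\}.$$
This is a probability density, and $Q_N\in\mathscr P_{N,\theta_N}$ because $Ec_N\le\delta$.

To prove (3.1) we may assume $h_N\to h$. By (2.1), $y_N=2N^{1/2}(q_N^{1/2}-1)$ tends to $f=h\Lambda+g$ in probability. The inequality
$$|(p+y)^{1/2}-1|\le3|p^{1/2}-1|+|y|\qquad(p\ge0,\ p+y\ge0)$$
shows that $y_N^2$ is uniformly integrable. So $y_N\to f$ in $L^2(P)$, and $\max_{i\le CN}|y_N(x_i)|=o_P(N^{1/2})$.

Expand $\log q_N=2\log(1+y_N/(2N^{1/2}))$ to second order, and note that $Ey_N=-Ey_N^2/(4N^{1/2})$. Kolmogorov's inequality for the partial sums of $y_N-Ey_N-f$, and the law of large numbers for those of $y_N^2$, give (3.1). □

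We call $(Q_N^\infty)$ the *sequence with score $f_N$*. On the first $\lfloor CN\rfloor$ observations it is mutually contiguous with $P^\infty$.

An *influence curve* is a bounded $\psi$ with $E\psi=0$ and $E\psi\Lambda=1$. We take a version whose supremum and infimum are the essential ones, and put
$$b(\psi)=\rho(\sup\psi-\inf\psi),\qquad v(\psi)=E\psi^2,\qquad \alpha(\psi)=\tfrac\epsilon2(\sup\psi+\inf\psi),$$
$$Y_N(\psi)=N^{-1/2}\textstyle\sum_{i\le N}\psi(x_i)-\alpha(\psi).$$
Let $T^\psi$ be the estimator with $U_N=Y_N(\psi)$.

We also need to be able to add noise. Fix an influence curve $\psi_\circ$, let $n=\lceil N^{1/2}\rceil$, and put $\xi_N=(nv(\psi_\circ))^{-1/2}\sum_{i\le n}\psi_\circ(x_i)$. An *extended influence curve* is a variable $\psi=\psi^0+\gamma\xi$, where $\psi^0$ is an influence curve, $\gamma\ge0$, and $\xi$ is an independent standard normal variable. For it we set
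$$b(\psi)=b(\psi^0),\qquad v(\psi)=v(\psi^0)+\gamma^2,\qquad Y_N(\psi)=Y_N(\psi^0)+\gamma\xi_N.$$

The expected loss under $\mathcal N(m,v)$ is
$$F(m,v)=\int\Phi((m-x)/\sqrt v)\,\mu(dx).$$
With $\phi_v$ the density of $\mathcal N(0,v)$, its partial derivatives are
$$F_m=\int\phi_v(x-m)\,\mu(dx)>0,\qquad F_v=\int\frac{x-m}{2v}\,\phi_v(x-m)\,\mu(dx). \tag{3.2}$$
The growth condition on $\ell$ justifies these and all later differentiations under the integral.

**LEMMA 3.2.** (i) *Let $\psi_1,\dots,\psi_k$ be extended influence curves and $(W_N)\in H(\theta_N)$. The laws of $(Y_N(\psi_j)-h_N)_{j\le k}$ are tight. Their limit points are normal, with covariances $E\psi_i\psi_j$ and means $m_j$ satisfying $|m_j|\le b(\psi_j)$. In particular, $R(T^\psi)\le F(b(\psi),v(\psi))$.*

(ii) *$R_{\rm lin}$ is the infimum of $F(b(\psi),v(\psi))$ over all influence curves.*

**PROOF.** (i) For $Q\in\mathscr P_{N,\theta_N}$, the signed measure $N^{1/2}\{Q-(1-\epsilon N^{-1/2})P_{\theta_N}\}$ has total mass $\epsilon$, and its negative part has mass at most $\delta$. For an influence curve $\psi$, (2.1) gives $N^{1/2}\int\psi\,dP_{\theta_N}=h_N+o(1)$. Hence, uniformly in $Q$,
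$$\Big|N^{1/2}\int\psi\,dQ-\alpha(\psi)-h_N\Big|\le b(\psi)+o(1). \tag{3.3}$$
Also $Q\to P$ in total variation, uniformly. The mean of $\xi_N$ and its covariance with $Y_N(\psi)$ are $O(N^{-1/4})$. Lindeberg's theorem completes the proof.

(ii) Let $T$ satisfy (2.3). By Le Cam's third lemma, under the sequence with score $h\Lambda+g$ the error $U_N-h$ is asymptotically normal with variance $E\psi^2$ and mean
$$h(E\psi\Lambda-1)+\alpha+(\epsilon+\delta)E\psi a-\delta E\psi c .$$
If these means are unbounded as $h,a,c$ vary, then $R(T)=\ell(\infty)$. Otherwise $\psi$ is an influence curve, and the means fill an interval of length $2b(\psi)$. In that case $R(T)\ge F(b(\psi),v(\psi))$. Now apply (i). □

For given $\tau>\tau_0$, write $\lambda=\lambda(\tau)$ and introduce the probability densities
$$a_+=\tau(\Lambda-d'')^+/\rho,\qquad a_-=\tau(d'-\Lambda)^+/\rho.$$
Put $g_\pm=(\epsilon+\delta)a_\pm-\delta a_\mp-\epsilon$ and $\bar g=(g_++g_-)/2$. Lemma 3.1 applies to all three functions. The first two describe Rieder's least favorable pairs to first order. By direct calculation,
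$$\tfrac12(g_+-g_-)=\rho(a_+-a_-)=\tau\Lambda-\lambda\psi_\tau,\qquad E\psi_\tau\bar g=\alpha(\psi_\tau). \tag{3.4}$$

Multiplying the first identity by an extended influence curve $\chi$ and integrating, we get
$$b(\chi)\ge\tau-\lambda E\psi_\tau\chi, \tag{3.5}$$
with equality if $\chi$ is a nondecreasing function of $\Lambda_\tau$. In particular,
$$\tau=b(\psi_\tau)+\lambda v(\psi_\tau). \tag{3.6}$$

When an extended influence curve $\psi$ is compared with an influence curve $\chi$, we write
$$b=b(\psi),\quad v=v(\psi),\quad \Delta=\chi-\psi,\quad \beta=b(\chi)-b,\quad \kappa=E\psi\Delta/v .$$
If $\chi=\psi_{\tau'}$, then (3.5) and (3.6), applied at $\tau'$, give
$$\beta\le-\lambda(\tau')(\kappa v+E\Delta^2). \tag{3.7}$$

Let $\pi(dz)$ be the probability measure proportional to $\phi_v(z)\,\mu(b+dz)$. It governs the effect of small changes in $T^\psi$, in the following way. Let $(Z,V)$ be nondegenerate normal with $Z\sim\mathcal N(0,v)$, and let $\mathcal N(D,v_0)$ be the law of $Z$ given $V$. Write $\tilde E$ for expectation when $Z$ is given the law $\pi$ and the law of $V$ given $Z$ is kept. For bounded $S$, (3.2) and Bayes' formula yield
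$$\begin{aligned}E[S(V)F_m(b+D,v_0)]&=F_m(b,v)\,\tilde ES(V),\\ E[S(V)F_v(b+D,v_0)]&=F_m(b,v)\,\tilde E[S(V)(Z-D)/(2v_0)].\end{aligned} \tag{3.8}$$

We shall twice use the following consequence of compactness.

(3.9) Let $J(\eta,y)$ and $\partial_\eta J(\eta,y)$ be continuous, with $y$ in a compact set. If $\partial_\eta J(0,y)<0$ at every maximizer of $J(0,\cdot)$, then $\max J(\eta,\cdot)<\max J(0,\cdot)$ for small $\eta>0$.

The third lemma constructs the nonlinear competitors.

**LEMMA 3.3.** *Let $\psi$ be an extended influence curve with $F(b,v)=R^*$. Then, for every influence curve $\chi$ and every odd, nondecreasing Lipschitz function $G$,*
$$\int G(\beta+\kappa z)\,\pi(dz)\ge0 .$$

**PROOF.** Suppose that the integral is negative. By truncation we may take $G$ bounded. Necessarily $\Delta\ne0$. Since $E\Delta\Lambda=0$ and $E\psi\Lambda=1$, the variables $\psi$ and $\Delta$ are linearly independent.

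For a finite linear combination $S$ of functions $\sin\omega y$, consider the estimator
$$U_N=Y_N(\psi)+\eta\,S\big(Y_N(\chi)-Y_N(\psi)\big).$$
By Lemma 3.2, the limit points of $(Y_N(\psi)-h_N,\ Y_N(\chi)-Y_N(\psi))$ have the form $(m+Z,V)$, where $V=m'+\kappa Z+Z'$. Here $Z\sim\mathcal N(0,v)$, the variable $Z'$ is independent centered normal with a fixed positive variance, and
$$(m,m')\in\mathcal C=\{|m|\le b,\ |m+m'|\le b+\beta\}.$$
Since $S$ is odd and $\mathcal C=-\mathcal C$, overshoot and undershoot obey the same bound. Conditioning on $V$ gives $R(T)\le\max_{\mathcal C}J(\eta,\cdot)$, where
$$J(\eta,m,m')=EF(m+D+\eta S(V),v_0).$$
Now $J(0,m,m')=F(m,v)$ has maximum $R^*$, attained on the edge $m=b$. On that edge $m'\le\beta$, and by (3.8)
$$\partial_\eta J(0,b,m')=F_m(b,v)\int\tilde S(m'+\kappa z)\,\pi(dz),\qquad \tilde S(y)=ES(y+Z').$$

If $\tilde S$ is replaced by $G$, the last integral is negative uniformly on the edge, because $G$ is nondecreasing. The map $S\mapsto\tilde S$ multiplies each $\sin\omega y$ by a positive constant, so $\tilde S$ can be any finite combination of sines.

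Restrict $G$ to a long interval $[-A,A]$, and extend it by reflection to a continuous odd function of period $4A$. Its Fejér means are bounded by $\sup|G|$ and approximate $G$ uniformly on $[-A,A]$. A suitable one, taken as $\tilde S$, makes $\partial_\eta J(0,\cdot)$ negative on the whole edge. Then (3.9) gives $R(T)<R^*$ for small $\eta$, a contradiction. □

The fourth lemma rests on the classical fact that a natural exponential family without skewness is normal.

**LEMMA 3.4.** *If $\Sigma(\ell)$ is uncountable, then $\ell$ is a positive multiple of one of the following losses, with $t$ real and $\sigma,\lambda_0>0$.*

| | $\ell(x)$ | $\Sigma(\ell)$ |
|---|---|---|
| step | $1[x>t]$ | the line $\tau=t$ |
| probit | $\Phi((x-t)/\sigma)$ | the line $\tau+\sigma^2\lambda=t$ |
| exponential | $e^{\lambda_0x}$ | the line $\lambda=\lambda_0$ |

**PROOF.** The function $K(m)=\log\int e^{mx-x^2/2}\mu(dx)$ is finite and real analytic on the line. Let $(\tau,\lambda)\in\Sigma(\ell)$ and $m=\tau-\lambda$. Then $e^{mx-x^2/2}\mu(dx)$ is proportional to $e^{-(x-\tau)^2/2}e^{-\lambda x}\mu(dx)$, which is symmetric about $\tau$. Hence $K'(m)=\tau$ and $K'''(m)=0$.

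The first equation shows that $m$ determines $(\tau,\lambda)$. So $K'''$ has uncountably many zeros and vanishes identically. Thus $e^{-x^2/2}\mu(dx)$ is a multiple of a normal law, possibly degenerate. Either $\mu$ is a point mass, or it has a density $C\exp(c_1x+c_2x^2)$. Since $\mu(-\infty,0)<\infty$, in the second case $c_2<0$, or $c_2=0<c_1$. The last column follows by inspection, completing the square in the probit case. □

## 4. The main results

The first theorem extends Rieder's testing argument. The symmetry of the loss pairs each overshoot level with an undershoot level in such a way that one estimator supplies all the resulting Bayes tests.

**THEOREM 4.1.** *Suppose that $(\tau,\lambda)\in\Sigma(\ell)\cap\Gamma_\rho$. Put $\psi=\psi_\tau$, $b=b(\psi)$ and $v=v(\psi)$. Then:*

(a) *$R^*=R(T^\psi)=F(b,v)<\ell(\infty)/2$, so that $\ell$ is exact.*

(b) *Every minimax estimator has constant risk $r$ and is admissible.*

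(c) *Every minimax estimator satisfies $U_N=Y_N(\psi)+o_P(1)$.*

**PROOF.** Let $T$ be any estimator and $h_N$ any bounded sequence. Let $\theta_N^0,\theta_N^1$ have local parameters $h_N-\tau$ and $h_N+\tau+N^{-1/2}$. Take the sequences $W_N^0,W_N^1$ that Lemma 3.1 provides at these parameters, with $g_+$ and $g_-$ respectively. Denote their $P^N$-densities on the first $N$ observations by $L_N^0,L_N^1$.

By (3.4), up to terms that vanish in $L^2(P)$, the two scores are $h_N\Lambda+\bar g\mp\lambda\psi$. So (3.1) gives
$$\log(L_N^1/L_N^0)=2\lambda(Y_N(\psi)-h_N)+o_P(1). \tag{4.1}$$
The limit laws of $Y_N(\psi)-h_N$ under the two sequences are $\mathcal N(\mp\lambda v,v)$.

By hypothesis $\mu(\tau+du)=e^{\lambda u}\nu(du)$ with $\nu$ symmetric about $0$. The overshoot loss at $\theta_N^0$ and the undershoot loss at $\theta_N^1$ therefore satisfy
$$\begin{aligned}\ell(U_N-h_N+\tau)&=\int1[U_N-h_N>u]\,e^{\lambda u}\,\nu(du),\\ \ell(h_N+\tau+N^{-1/2}-U_N)&\ge\int1[U_N-h_N\le u]\,e^{-\lambda u}\,\nu(du).\end{aligned} \tag{4.2}$$
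For each $u$, the Neyman–Pearson argument gives
$$e^{\lambda u}W_N^0[U_N-h_N>u]+e^{-\lambda u}W_N^1[U_N-h_N\le u]=B_N(u)+D_N(u).$$
Here $B_N(u)=E\min(e^{\lambda u}L_N^0,e^{-\lambda u}L_N^1)$. The excess $D_N(u)$ is the $P^N$-integral of $|e^{\lambda u}L_N^0-e^{-\lambda u}L_N^1|$ over the set where exactly one of the inequalities $U_N-h_N>u$ and $L_N^1>e^{2\lambda u}L_N^0$ holds.

By (4.1),
$$B_N(u)\to B(u)=e^{\lambda u}\Phi\Big(\frac{-u-\lambda v}{\sqrt v}\Big)+e^{-\lambda u}\Phi\Big(\frac{u-\lambda v}{\sqrt v}\Big).$$
The symmetry of $\nu$ and (3.6) give $\int B\,d\nu=2F(b,v)$. Moreover $B(u)<e^{\lambda u}$, since the Bayes test between two distinct normal shifts is strictly better than always rejecting. Hence $2F(b,v)<\ell(\infty)$.

Restrict the integrals in (4.2) to $|u|\le A'$. They are then bounded, so for large $M$ they are lower bounds for the truncated losses. Take expectations, add, and let first $N$ and then $A'$ tend to infinity. For every $A<\infty$ we obtain
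$$r(T;\theta_N^0)+r(T;\theta_N^1)\ge2F(b,v)+\limsup_N\int_{[-A,A]}D_N\,d\nu. \tag{4.3}$$
With Lemma 3.2 this proves (a).

Every local sequence can serve as $\theta_N^0$. So (4.3) forces a minimax estimator to have $r\equiv R^*$. An estimator whose risk is nowhere larger is minimax too, and hence has the same risk. This proves (b).

For (c), let $T$ be minimax. Fix $y<y'$ and put
$$C_N=[U_N\le y,\ Y_N(\psi)>y']\cup[Y_N(\psi)\le y,\ U_N>y'].$$
Choose $u_0$ in the support of $\nu$, and take $h_N=(y+y')/2-u_0$ and $\eta=(y'-y)/4$.

For $|u-u_0|<\eta$, on $C_N$ the statistics $U_N$ and $Y_N(\psi)$ lie on opposite sides of $h_N+u$, the latter at distance more than $\eta$. By (4.1), uniformly in such $u$,
$$D_N(u)\ge e^{\lambda u}(1-e^{-\lambda\eta})\{W_N^0(C_N)-o(1)\}.$$
These $u$ have positive $\nu$-measure, so (4.3) gives $W_N^0(C_N)\to0$. By contiguity $P^N(C_N)\to0$. Since $Y_N(\psi)$ is tight, letting $y,y'$ run through a finite grid proves (c). □

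For a step, this is Rieder's result apart from the convention at the jump, and $F(b,v)=\Phi(-\tau(E\Lambda_\tau^2)^{1/2})$ is his bound. The next theorem shows that, under (2.2), no other method of proof can produce further exact losses.

**THEOREM 4.2.** *Assume (2.2). Then $\ell$ is exact if and only if $\Sigma(\ell)$ meets $\Gamma_\rho$. In particular, if these sets are disjoint and $R^*<\ell(\infty)/2$, then $R^*<R_{\rm lin}$.*

**PROOF.** Only necessity remains, so let $\ell$ be exact. By Lemma 3.2 there are influence curves $\psi_n$ with $F(b(\psi_n),v(\psi_n))\to R^*$. Since $F(b,v)\ge\ell(b)/2$ and $R^*<\ell(\infty)/2$, the numbers $b(\psi_n)$ are bounded. So the $\psi_n$ are uniformly bounded.

Pass to a subsequence along which their suprema, infima and variances converge, and $\psi_n\to\psi^0$ weakly in $L^2(P)$. Then $\psi^0$ is an influence curve with $b(\psi^0)\le\lim b(\psi_n)$ and $v(\psi^0)\le\lim v(\psi_n)$. Choose $\gamma$ so that $\psi=\psi^0+\gamma\xi$ has variance $\lim v(\psi_n)$. Then
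$$R^*\le R(T^\psi)\le F(b,v)\le R^*,$$
and Lemma 3.3 applies to $\psi$.

Define $\lambda$ by $\int z\,\pi(dz)=\lambda v$, and put $\tau=b+\lambda v$. By (3.2), $F_v(b,v)=\frac\lambda2F_m(b,v)$. Increasing $\gamma$ cannot bring $F$ below $R^*$, so $\lambda\ge0$.

For $\lambda'>0$, let $\chi=\psi_{\tau'}$ with $\lambda(\tau')=\lambda'$. Lemma 3.3 with $G(y)=y$, together with (3.7), gives
$$-\lambda\kappa v\le\beta\le-\lambda'(\kappa v+E\Delta^2). \tag{4.4}$$
If $\lambda>0$, the choice $\lambda'=\lambda$ shows that $\psi=\psi_{\tau'}$. By (3.6) then $\tau'=\tau$, so $(\tau,\lambda)\in\Gamma_\rho$.

The functions $\psi_{\tau'}$ are pairwise distinct in $L^2(P)$. Indeed, $\psi_{\tau'}=\Lambda/E\Lambda\Lambda_{\tau'}$ where $|\Lambda|$ is small, the denominator is strictly increasing, and (2.2) holds. So, whether or not $\lambda$ is positive, we can let $\lambda'\downarrow\lambda$ with $\Delta\ne0$. Then (4.4) implies
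$$\kappa<0,\qquad \lambda v\le\beta/|\kappa|\le\lambda'v .$$
Apply Lemma 3.3 to $G(\cdot/|\kappa|)$ and pass to the limit. For every odd, nondecreasing Lipschitz function $G$,
$$\int G(\lambda v-z)\,\pi(dz)\ge0 .$$

Take $G(y)=\omega y\pm\sin\omega y$ with $\omega>0$. The linear term integrates to zero, hence $\int\sin(\omega(\lambda v-z))\,\pi(dz)=0$ for all $\omega$. Thus $\pi$ is symmetric about $\lambda v$. Since $\phi_v(x-b)$ is proportional to $\phi_v(x-\tau)e^{-\lambda x}$, this says that $(\tau,\lambda)\in\Sigma(\ell)$.

Finally, $\lambda=0$ is impossible. It would make $\mu$ symmetric about $b$, and then $F(b,v)=\ell(\infty)/2$, contrary to (2.4). □

Under (2.2), exactness therefore depends on $(\epsilon,\delta)$ only through $\rho$.

**THEOREM 4.3.** *Assume (2.2). A loss is exact at uncountably many radii if and only if it is a positive multiple of*
$$1[x>t],\qquad\Phi((x-t)/\sigma)\qquad\text{or}\qquad e^{\lambda_0x},\qquad t,\sigma,\lambda_0>0 .$$
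*The first two are exact precisely for $\rho<tE\Lambda^+$, and the third for all $\rho$. At these radii, with $\sigma=0$ for the step, the minimax risks are*
$$R^*=\Phi\big(-\lambda(\tau)\{v(\psi_\tau)+\sigma^2\}^{1/2}\big),\quad\text{where }\tau+\sigma^2\lambda(\tau)=t,$$
*for the first two, and*
$$R^*=\exp\{\lambda_0b(\psi_\tau)+\tfrac12\lambda_0^2v(\psi_\tau)\},\quad\text{where }\lambda(\tau)=\lambda_0,$$
*for the third.*

**PROOF.** The curves $\Gamma_\rho$ are disjoint. By Theorem 4.2, exactness at uncountably many radii makes $\Sigma(\ell)$ uncountable, and Lemma 3.4 applies.

The curve $\Gamma_\rho$ rises continuously from $(\tau_0,0)$ to infinity in both coordinates. It meets the line $\tau+\sigma^2\lambda=t$ exactly when $t>\tau_0$, and it always meets the line $\lambda=\lambda_0$. The stated values are $F(b,v)$, simplified by (3.6). □

**REMARKS.** 1. For $\ell(x)=((x-t)^+)^p$ with $p>0$, the support of $\mu$ is a half-line, so $\Sigma(\ell)$ is empty. Under (2.2), $R^*<R_{\rm lin}$ at every radius.

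2. Isolated exact radii do occur. Let $u>0$ and $0<\lambda<\mathcal I\tau$, and let $\mu$ have masses $e^{\pm\lambda u}$ at $\tau\pm u$. Then $\Sigma(\ell)=\{(\tau,\lambda)\}$, and this point lies on exactly one curve $\Gamma_\rho$.

3. The lower bounds above use only i.i.d. sequences contiguous to $(P^N)$, while the upper bounds hold on the full neighborhoods. So Theorems 4.1–4.3 also hold in Rieder's contiguity submodel.

We now let the sample size depend on the data. A *sequential estimator* consists of stopping times $n_N$ and statistics $T_N$ based on $x_1,\dots,x_{n_N}$, subject to
$$\limsup_N N^{-1}\int n_N\,dW_N\le1 \tag{4.5}$$
for all local sequences and all $(W_N)\in H(\theta_N)$. Its risk $R(T)$ is defined as before, and $R^*$ still denotes the fixed sample minimax risk.

**THEOREM 4.4.** *Let $\ell(x)=e^{\lambda x}$ with $\lambda>0$. Then $R(T)\ge R^*$ for every sequential estimator.*

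**PROOF.** Assume $R(T)<\infty$. Choose $\tau$ with $\lambda(\tau)=\lambda$, and put
$$\psi=\psi_\tau,\qquad \psi^\perp=\psi-\Lambda/\mathcal I,\qquad k=\tau-\lambda/\mathcal I.$$
Then $E\psi^\perp\Lambda=0$ and $E(\psi^\perp)^2=v-1/\mathcal I$. For real $h$ and $j\in\{-1,0,1\}$ let
$$f_{h,j}=h\Lambda+\bar g+j\lambda\psi^\perp .$$
By (3.4), $f_{h,\pm1}=(h\pm k)\Lambda+g_\mp$. So Lemma 3.1 gives a sequence with score $f_{h,j}$ at the local parameter $h+jk$.

Under $P^\infty$, the ratios $s_N=n_N/N$ are tight by (4.5). By Kolmogorov's inequality, so are the sums $N^{-1/2}\sum_{i\le n_N}f(x_i)$ for $f=\Lambda,\bar g,\psi^\perp$. Pass to a subsequence along which $s_N$, these sums and $U_N$ converge jointly in law. Call the limits $s$, $X(f)$ and $U\in[-\infty,\infty]$, and extend $X$ linearly. By (3.1), the stopped likelihood ratios converge jointly with these variables to
$$L_{h,j}=\exp\{X(f_{h,j})-\tfrac12sEf_{h,j}^2\}.$$

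The stopped likelihood ratios are uniformly integrable. To see this, note that under the sequence with score $f_{h,j}$ the event $[s_N>C]$ has limiting probability at most $1/C$, and that contiguity holds on the first $\lfloor CN\rfloor$ observations. Hence $EL_{h,j}=1$.

We use (4.5) for $j=0$, undershoot for $j=1$, and overshoot for $j=-1$. Fatou's lemma and $M\to\infty$ give
$$EL_{h,0}\,s\le1,\qquad EL_{h,j}\,e^{\lambda k+j\lambda(h-U)}\le R(T)\quad(j=\pm1). \tag{4.6}$$
In particular, $U$ is finite almost surely. By orthogonality,
$$L_{h,j}=L_{h,0}\exp\{jA-\tfrac12\lambda^2(v-1/\mathcal I)s\}\qquad(j=\pm1),$$
where $A=\lambda\{X(\psi^\perp)-sE\bar g\psi^\perp\}$ does not depend on $h$.

Following Wolfowitz (1950), give $h$ the prior $\mathcal N(0,1/\gamma)$. Let $\mathbf E$ be expectation under the joint law defined by this prior and the densities $L_{h,0}$. Then $\mathbf Es\le1$. Given $(s,X,U)$, the variable $h$ is normal with variance $1/(\mathcal Is+\gamma)$ and some mean $\hat h$. Averaging (4.6) over $h$ and $j=\pm1$ gives
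$$R(T)\ge\mathbf E\Big[\cosh(A+\lambda\hat h-\lambda U)\exp\Big\{\lambda k+\frac{\lambda^2}{2(\mathcal Is+\gamma)}-\frac{\lambda^2}2\Big(v-\frac1{\mathcal I}\Big)s\Big\}\Big].$$

The first factor is at least $1$. The second is convex and decreasing in $s$, so by Jensen's inequality its expectation is at least its value at $s=1$. Letting $\gamma\to0$ and using (3.6),
$$R(T)\ge\exp\{\lambda\tau-\tfrac12\lambda^2v\}=\exp\{\lambda b+\tfrac12\lambda^2v\}.$$
By Theorem 4.1, this is $R^*$. □

For the exponential loss, the measure $\pi$ has variance $v$. For the other two families its variance is smaller, and a stopping rule can exploit the difference.

**THEOREM 4.5.** *Assume (2.2). Let $\ell(x)$ be $1[x>t]$ or $\Phi((x-t)/\sigma)$, and let $\rho<tE\Lambda^+$. Then there is a two-stage sequential estimator with $R(T)<R^*$.*

**PROOF.** Let $(\tau,\lambda)$ be the point of $\Sigma(\ell)\cap\Gamma_\rho$. Put $\psi=\psi_\tau$ and $\chi=\psi_{\tau'}$, where $\tau_0<\tau'<\tau$. The measure $\pi$ is normal with mean $\lambda v$ and variance $v_\pi=v\sigma^2/(v+\sigma^2)<v$, where $\sigma=0$ for the step.

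Since $\chi$ is a nondecreasing function of $\Lambda_\tau$, equality holds in (3.5), and
$$\beta=-\lambda\kappa v. \tag{4.7}$$
As in the proof of Theorem 4.2, $\Delta\ne0$. So (3.7) and $\lambda(\tau')<\lambda$ give $\kappa>0$.

Write $Y_{N,n}(\psi)=N^{1/2}n^{-1}\sum_{i\le n}\psi(x_i)-\alpha(\psi)$. The first stage has $n_1=\lfloor N/2\rfloor$ observations. With $0<\eta<1/8$ and $w=2E\Delta^2$, define
$$V_N=Y_{N,n_1}(\chi)-Y_{N,n_1}(\psi),\qquad S(y)=\cos y-e^{-w/2},$$
$$n_N=\lfloor N(1+\eta S(V_N))\rfloor,\qquad U_N=Y_{N,n_N}(\psi).$$

As in Lemma 3.2, the limit points $(X,V)$ of $(Y_{N,n_1}(\psi)-h_N,\ V_N)$ are normal. They have variances $2v$ and $w$, covariance $2\kappa v$, and some means $(m,m')$. Since
$$ES(V)=e^{-w/2}(\cos m'-1)\le0,$$
condition (4.5) holds.

Next we locate the means. As $\chi$ is a Lipschitz function of $\Lambda_\tau$, the influence curve $\psi-\eta_0\Delta$ is a nondecreasing function of $\Lambda_\tau$ for some fixed $\eta_0>0$. On such functions $b(\cdot)$ and $\alpha(\cdot)$ are affine. Applying (3.3) to $\chi$ and to $\psi-\eta_0\Delta$, we find that $(m,m')$ lies in
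$$\mathcal C=\{|m+m'|\le b+\beta,\ |m-\eta_0m'|\le b-\eta_0\beta\}.$$
This set is compact and symmetric. On it $m\le b$, with equality only at $(b,\beta)$.

Given the first stage, with $s=n_N/N$, consider
$$U_N-h_N-(n_1/n_N)(Y_{N,n_1}(\psi)-h_N).$$
By the Berry–Esseen theorem this variable is uniformly asymptotically normal. Its variance is $v(s-\frac12)/s^2+o(1)$. By (3.3), its mean is at most $(1-\frac1{2s})b+o(1)$ in absolute value.

Use the monotonicity of $\ell$, pass to the limit, and integrate out $X$ given $V$. The overshoot risk is then at most $\max_{\mathcal C}J(\eta,\cdot)$, where
$$J(\eta,m,m')=EF\Big(b+\frac{m-b}{2s}+\frac Ds,\ \frac vs-\frac q{s^2}\Big),$$
$$s=1+\eta S(V),\qquad D=\kappa v(V-m')/w,\qquad q=\kappa^2v^2/w\le v/2 .$$
The undershoot risk obeys the same bound, because $S$ is even and $\mathcal C$ is symmetric.

We have $J(0,m,m')=F((m+b)/2,v)$. Its maximum is $R^*$, attained only at $(b,\beta)$. At that point apply (3.8) with $v_0=v-q$:
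$$\partial_\eta J(0,b,\beta)=-F_m(b,v)\,\tilde E\Big[S(V)\Big\{D+\frac{(v-2q)(Z-D)}{2(v-q)}\Big\}\Big].$$
Under $\tilde E$, the variable $Z$ has law $\mathcal N(\lambda v,v_\pi)$, and $V$ given $Z$ has law $\mathcal N(\beta+\kappa Z,\ w-\kappa^2v)$. By (4.7), the pair $(Z,V)$ is symmetric about $(\lambda v,0)$. The variance of $V$ is
$$\tilde w=w-\kappa^2(v-v_\pi)<w.$$

The expression in braces is affine in $(Z,V)$, and $S$ is even. We may therefore replace that expression by its value at $(\lambda v,0)$. There $D=\lambda q$, and the value is $\lambda v/2$. Hence
$$\partial_\eta J(0,b,\beta)=-\tfrac12\lambda v\,F_m(b,v)\,(e^{-\tilde w/2}-e^{-w/2})<0 .$$
By (3.9), $R(T)<R^*$ for small $\eta$. □

The value of the sequential minimax risk for the step and probit losses is not determined here.
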